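\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\wt{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sharp Identifiability Limits of Kendall Functional Principal Component Analysis for Longitudinal Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kendall's $\tau$ function is defined without moment conditions, which makes it attractive for principal component analysis of heavy-tailed curves. We study how much of this robustness survives when each curve is observed at most $M$ times. For independent scores with finite variances $\lambda_1>\lambda_2>\cdots\to0$, the threshold is the first moment of the norm of the curve. Among such processes with $E\|X\|<\infty$, bivariate marginals determine all eigenfunctions. In contrast, for every $M$ and every such sequence with $\sum_k\lambda_k=\infty$, we construct two processes with these variances, smooth paths and $E\|X\|^p<\infty$ for all $p<1$. Their $M$-dimensional marginals are identical, yet every eigenfunction of one is orthogonal to every eigenfunction of the other. With independent symmetric $\alpha$-stable scores, orthogonal pairs with identical marginals exist exactly when $\alpha<1$. Finally, for arbitrary scores, $C^1$ paths and a fixed bound on the second derivatives of Kendall's $\tau$ function, the worst-case ambiguity in that function has exact order $M^{-4}$ in $L^2$ and $M^{-8/3}$ in the supremum norm.
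\end{abstract}

\section{Introduction}

In a longitudinal study, each subject supplies a few noisy values of an underlying curve. Functional principal component analysis is still possible, because the covariance function involves only two time points and can be estimated by pooling subjects. \citet{yao2005functional} built a method on this fact. Its theory was developed by \citet{hall2006properties}, \citet{li2010uniform} and \citet{zhang2016from}. Recently, \citet{yan2026functional} obtained minimax rates for eigenfunctions of diverging index. All of these works assume at least that the norm of the curve has a finite second moment.

Robust methods replace the covariance by an object that is less sensitive to the tails. \citet{gervini2008robust} studied the spatial sign covariance of completely observed curves. \citet{zhong2021robust} applied spatial signs to the difference of two curves. They proposed the resulting Kendall's $\tau$ function as a distribution-free tool for sparse data with possibly infinitely many components. For about $M$ observations per curve, their stated error bound contains a term $M^{-1}$. \citet{wang2023robust} analysed the same operator under coordinate symmetry. For sparse data, \citet{boente2021robust} relied on elliptical distributions, while \citet{shao2023robust} estimated the eigenfunctions of a pointwise transform of the process.

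These proposals raise a question of identifiability. Kendall's $\tau$ function divides by the norm of a whole curve, which a sparse design never reveals. Known examples do not settle whether this matters. The weak Brownian motions of \citet{follmer2000weak} share their $M$-dimensional marginals with Brownian motion, but for $M\ge2$ they also share its covariance eigenfunctions. In the examples of \citet{descary2019recovering}, the covariance is unidentified because some pairs of times are never observed together. We know of no earlier result that locates the limits of Kendall's method under unrestricted designs with $M$ points.

Our aim is to find those limits. The lower bounds come from pairs of processes that generate exactly the same distribution of data. They therefore apply to every estimator, every sample size and every error distribution.

There are three contributions. First, for independent scores with distinct finite variances decreasing to zero, we show that the moment needed from the norm of the curve is exactly the first. With it, bivariate marginals determine the eigenfunctions, even if the variances are not summable. Without it, no finite $M$ suffices, and two indistinguishable processes can live in orthogonal subspaces. Complete curves from the same processes give the leading eigenfunction at the parametric rate. Second, we show that such orthogonal pairs exist for independent symmetric $\alpha$-stable scores if and only if $\alpha<1$. Third, under smoothness conditions of the kind used by \citet{zhong2021robust}, we find the exact order of the worst-case identification error of Kendall's $\tau$ function. Given an eigengap, we do the same for its leading eigenfunction in $L^2$.

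\section{Methodology}

\subsection{Kendall Functional Principal Component Analysis}

All processes have continuous paths on $\mathcal T=[0,1]$. We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the $L^2$ norm and inner product, and $\|\cdot\|_\infty$ for the supremum norm. ``Smooth'' means $C^\infty$. A prime marks a second process and a dot marks a derivative. Let $\wt X$ be an independent copy of $X$ and put $D=X-\wt X$. With the spatial sign $U(f)=f/\|f\|$, $U(0)=0$, Kendall's $\tau$ function is the kernel of the operator
\[
K=E\{U(D)\otimes U(D)\}.
\]
This operator always exists and has trace at most one.

Suppose that, almost surely in $L^2(\mathcal T)$,
\begin{equation}\label{KL}
X=\mu+\sum_{k=1}^\infty\xi_k\phi_k ,
\end{equation}
where the $\phi_k$ are orthonormal and the scores $\xi_k$ are independent and nondegenerate. The differences $\eta_k=\xi_k-\wt\xi_k$ are independent and symmetric. Reversing the sign of one of them, as in \citet{zhong2021robust}, gives
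\begin{equation}\label{diag}
K=\sum_{k=1}^\infty\lambda_k^*\,\phi_k\otimes\phi_k,\qquad \lambda_k^*=E\ip{U(D)}{\phi_k}^2>0 .
\end{equation}
We call the $\phi_k$ the eigenfunctions of $X$.

The data are
\begin{equation}\label{model}
Y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad i=1,\ldots,N,\quad j=1,\ldots,m_i\le M .
\end{equation}
Here the $X_i$ are independent copies of $X$, and the times and errors are independent of the curves. We call $X$ and $X'$ \emph{$M$-equivalent}, written $X\equiv_M X'$, if $(X(t_1),\ldots,X(t_M))$ and $(X'(t_1),\ldots,X'(t_M))$ have the same law for all $t_1,\ldots,t_M$. The same notation is used for finite signed measures on $C(\mathcal T)$ whose $M$-dimensional marginals agree.

Equivalent processes give the same law in (\ref{model}). The converse holds if each subject has $M$ times with a positive joint density and the errors are independent Gaussian variables with known variance. Indeed, one can then divide out the characteristic function of the errors and use continuity of the paths.

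\subsection{Construction}

Let $\delta_f$ be the unit mass at the curve $f$. Our main example rests on the substitution
\begin{equation}\label{subst}
\delta_f\ \equiv_M\ \frac1n\sum_{i=1}^n\delta_{g_i}-\frac1n\sum_{S\subseteq\{1,\ldots,n\}}c_S\,\delta_{h_S},\qquad \sum_S|c_S|\le18M^2 .
\end{equation}
At each time, all but three of the $g_i$ coincide with $f$. Nevertheless they are orthogonal to each other, to $f$, and to all functions chosen earlier, so they can serve as new eigenfunctions.

The last sum in (\ref{subst}) is a remainder. Its mass is $O(n^{-1})$, and its curves are at most $64n$ times as large as $f$. Its $p$th moment is therefore $O(n^{p-1})$ relative to that of $\delta_f$, and for $p<1$ repeated substitution removes it. The positive and negative terms produced along the way become the L\'evy measures of two processes. A L\'evy measure carried by orthogonal lines yields independent scores.

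\begin{remark}
The coefficients $c_S$ come from Markov's polynomial inequality. This step is a dual form of the lower bound of \citet{nisan1994degree} for polynomial approximation of the OR function. \citet{bogdanov2016bounded} interpreted such bounds as statements about distributions with equal low-order marginals. The upper bound in Theorem \ref{rate} uses a Jackson kernel. It was suggested by the link between quantum search and low-degree polynomials \citep{beals2001quantum}.
\end{remark}

\section{Theory}

\subsection{Identifiability of the eigenfunctions}

All proofs are in the Supplementary Material. We consider two models for the scores.

\begin{assumption}\label{indep}
Expansion (\ref{KL}) holds with independent scores of mean zero and finite variances $\lambda_1>\lambda_2>\cdots$, where $\lambda_k\to0$.
\end{assumption}

\begin{assumption}\label{stable}
$X=\sum_kZ_kf_k$, and the series converges uniformly almost surely. The $f_k$ are nonzero, continuous and mutually orthogonal. The $Z_k$ are independent with characteristic function $\exp(-|u|^\alpha)$, where $0<\alpha\le2$.
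\end{assumption}

Assumption \ref{indep} is the model of \citet{zhong2021robust} with two changes. We make explicit the independence used in their proof of (\ref{diag}). We also do not require $\sum_k\lambda_k<\infty$, a condition that the covariance method needs but Kendall's $\tau$ function does not.

\begin{theorem}\label{main}
Let $M\ge2$ and let $\lambda_1>\lambda_2>\cdots\to0$ satisfy $\sum_k\lambda_k=\infty$. Let $\phi_1,\phi_1'$ be any two smooth orthonormal functions. There are processes $X=\sum_k\xi_k\phi_k$ and $X'=\sum_k\xi_k'\phi_k'$ that satisfy Assumption \ref{indep} with these variances and have the following properties.
\begin{itemize}
\item[(i)] $X\equiv_MX'$.
\item[(ii)] $\ip{\phi_k}{\phi_l'}=0$ for all $k,l$. In particular, $KK'=0$.
\item[(iii)] The paths and eigenfunctions are smooth, and the scores are symmetric with all moments finite. Moreover, $E\|X\|_\infty^p+E\|X'\|_\infty^p<\infty$ for every $0<p<1$.
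\item[(iv)] $\phi_1$ and $\phi_1'$ are the leading eigenfunctions of $K$ and $K'$, each with eigengap at least $1/7$.
\end{itemize}
\end{theorem}

By (iv), averaging $U(D)\otimes U(D)$ over disjoint pairs of complete curves estimates the leading eigenfunction at rate $N^{-1/2}$, with a constant free of $M$. With data (\ref{model}) the situation is different. The angles that any estimate makes with $\phi_1$ and $\phi_1'$ add up to at least $90$ degrees. By (i), its expected angular error is at least $45$ degrees under one of these two fixed processes, however large $N$ is.

The restriction $p<1$ cannot be removed.

\begin{theorem}\label{positive}
Let $X$ and $X'$ satisfy Assumption \ref{indep}, with $E\|X\|<\infty$ and $E\|X'\|<\infty$. If $X\equiv_2X'$, then $\lambda_k=\lambda_k'$ and $\phi_k=\pm\phi_k'$ for every $k$.
\end{theorem}

The two theorems give a complete dichotomy. Fix the variances, an exponent $p>0$ and $M\ge2$. Among processes satisfying Assumption \ref{indep} and $E\|X\|^p<\infty$,
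\[
\text{$M$-dimensional marginals determine the eigenfunctions}\iff p\ge1\ \text{ or }\ \sum_k\lambda_k<\infty .
\]
The answer does not depend on $M$. Theorem \ref{positive} goes beyond the classical argument, because $E\{X(s)X(t)\}$ need not exist.

\begin{theorem}\label{stablethm}
Let $M\ge2$ and $0<\alpha\le2$. There are $M$-equivalent processes satisfying Assumption \ref{stable} with index $\alpha$ and with $\ip{f_k}{f_l'}=0$ for all $k,l$ if and only if $\alpha<1$.
\end{theorem}

\begin{remark}
The scores in Theorem \ref{main} are discrete, so $X=\wt X$ with positive probability. In Theorem \ref{stablethm} there are no such ties, and the scores are identically distributed up to scale. We do not claim that $K$ is smooth in either example. Theorem \ref{positive} labels the eigenfunctions by their variances and makes no assertion about the $\lambda_k^*$.
\end{remark}

\subsection{Identification error under smoothness}

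We now drop all conditions on the scores and impose smoothness instead.

\begin{assumption}\label{smooth}
The paths of $X$ are continuously differentiable. The function $K(s,t)=E\{U(D)(s)U(D)(t)\}$ is finite and twice continuously differentiable on $\mathcal T^2$, with second-order partial derivatives bounded by $L$.
\end{assumption}

This corresponds to Assumptions 3 and 5 of \citet{zhong2021robust}.

\begin{theorem}\label{rate}
There are absolute constants $c,C>0$ such that the following holds for $M\ge2$ and $1\le L\le M^4$.
\begin{itemize}
\item[(i)] If $X\equiv_MX'$ and both satisfy Assumption \ref{smooth}, then
\[
\|K-K'\|_{L^2(\mathcal T^2)}\le CLM^{-4},\qquad \|K-K'\|_\infty\le CLM^{-8/3}.
\]
If both leading eigengaps are at least $1/2$, the leading eigenfunctions $\varphi,\varphi'$ of $K,K'$ satisfy $\min_\pm\|\varphi\pm\varphi'\|\le CLM^{-4}$.
\item[(ii)] There is a pair satisfying all the conditions in (i) for which the three inequalities hold in reverse, with $c$ in place of $C$. Both processes have finite rank and smooth paths. The paths and their first derivatives are bounded by one.
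\end{itemize}
\end{theorem}

\begin{remark}
By (ii), every estimator of $K$ has worst-case expected uniform error at least $cLM^{-8/3}/2$, for every $N$. Thus the term $M^{-1}$ in Theorem 2 of \citet{zhong2021robust} cannot be replaced by $o(M^{-8/3})$ in any bound that is uniform over this class and whose other terms vanish as $N\to\infty$ with $M$ fixed. By (i), lack of identifiability forces nothing larger. Part (i) concerns populations. It does not say that this accuracy, or the accuracy $M^{-1}$, is attainable at a given sample size.
\end{remark}

\section{Conclusion and Discussion}

Robustness with complete curves does not automatically carry over to longitudinal data. Under Assumption \ref{indep}, complete curves need no moment of the norm, whereas any bounded number of observations per curve needs the first moment. Several questions remain. First, for $1\le\alpha<2$, Theorem \ref{stablethm} only excludes orthogonal pairs, and we have not shown that it extends to full identification. Second, we do not know whether the pair in Theorem \ref{main} can also satisfy Assumption \ref{smooth}. By Theorem \ref{rate}, $L$ would have to be at least of order $M^4$. Third, the proof of Theorem \ref{positive} uses an iterated limit, and a convergence rate would require quantitative tail conditions.

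\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem \ref{main}}

\begin{lemma}\label{markov}
For integers $n,r\ge1$ there are real numbers $c_S$, $S\subseteq\{1,\ldots,n\}$, with $\sum_S|c_S|\le2r^2$ such that
\begin{equation}\label{dual}
\sum_{i=1}^n\big[G(\{i\})-G(\emptyset)\big]=\sum_Sc_SG(S)
\end{equation}
whenever $G(S)$ depends only on $S\cap J$ for some set $J$ with $|J|\le r$. The $c_S$ depend only on $|S|$, sum to zero, and are not all zero.
\end{lemma}

\begin{proof}
For $G$ in the linear span of such functions, $P_G(\theta)=\sum_S\theta^{|S|}(1-\theta)^{n-|S|}G(S)$ is a polynomial of degree at most $r$. The left side of (\ref{dual}) is $\dot P_G(0)$. Markov's inequality states that $\max_{[0,1]}|\dot P|\le2r^2\max_{[0,1]}|P|$ for polynomials of this degree. Hence $|\dot P_G(0)|\le2r^2\max_S|G(S)|$. A Hahn--Banach extension to all functions of $S$ gives the $c_S$, which we then average over permutations. The last two claims follow by taking $G=1$ and $G(S)=1\{1\in S\}$.
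\end{proof}

\begin{lemma}\label{split}
Let $f\ne0$ be smooth and let $\mathcal E$ be a finite-dimensional space of smooth functions. Let $n\ge2$ and $w_1,\ldots,w_n\in[4n,16n]$. There are smooth functions $g_1,\ldots,g_n$, orthogonal to each other, to $f$ and to $\mathcal E$, with $\|g_i\|^2=w_i\|f\|^2$, and smooth nonzero functions $h_S$, such that (\ref{subst}) holds. All the $g_i$ and $h_S$ have supremum norm at most $64n\|f\|_\infty$.
\end{lemma}

\begin{proof}
We may assume that $f\in\mathcal E$ and $\|f\|=1$, so that $\|f\|_\infty\ge1$.

\medskip\noindent\textbf{(1)} Orthogonality to $\mathcal E$

Let $\beta$ be smooth and $1$-periodic, with mean one, $0\le\beta\le2n$, and $\beta=0$ outside $(0,1/n)+\mathbb Z$. The functions $\chi_i(t)=\beta(\omega t-i/n)$, $1\le i\le n$, satisfy $\chi_i\chi_j=0$ for $i\ne j$. As $\omega\to\infty$, $\int\chi_iuv\to\ip uv$ for all $u,v\in\mathcal E$. For large $\omega$ there is therefore a unique $u_i\in\mathcal E$ with
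\[
\int\chi_iu_iv=\ip fv\quad\text{for all }v\in\mathcal E ,
\]
and $u_i\to f$ in $\mathcal E$. Fix $\omega$ so that $\|u_i\|_\infty\le2\|f\|_\infty$ and $\ip f{u_i}\le3/2$ for all $i$. Then $y_i=f-\chi_iu_i$ is orthogonal to $\mathcal E$, and
\[
\ip{y_i}{y_j}=-1\quad(i\ne j),\qquad \|y_i\|^2=\int\chi_i^2u_i^2-1\le2n\ip f{u_i}\le3n .
\]

\noindent\textbf{(2)} Mutual orthogonality

Put $\mathcal F=\mathcal E+\operatorname{span}(y_1,\ldots,y_n)$. Every open interval $I\subset\mathcal T$ supports a smooth function $e\perp\mathcal F$ with $\|e\|=1$ and $\|e\|_\infty\le3|I|^{-1/2}$. To see this, take $\rho\in C_c^\infty(I)$ with $0\le\rho\le1$ and $\int\rho^2\ge|I|/2$. As $z\to\infty$, the squared norm of $\rho(t)\cos(zt)$ has a limit of at least $|I|/4$, and its projection on $\mathcal F$ tends to zero. The projection $C_c^\infty(I)\to\mathcal F$ has a linear right inverse on its finite-dimensional range. So the projection can be cancelled by a correction in $C_c^\infty(I)$ that tends to zero uniformly. Normalizing gives $e$.

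Choose disjoint open intervals $I_{ij}$ of length $n^{-2}$ for $i<j$, and $I_{ii}$ of length $(2n)^{-1}$. Let $e_{ij}=e_{ji}$ be the corresponding functions, and define
\[
g_i=y_i+\sum_{j\ne i}e_{ij}+\gamma_ie_{ii},\qquad \gamma_i^2=w_i-\|y_i\|^2-(n-1)\in[0,16n].
\]
Then $g_i\perp\mathcal E$, $\|g_i\|^2=w_i$, and $\ip{g_i}{g_j}=-1+\|e_{ij}\|^2=0$ for $i\ne j$.

\medskip\noindent\textbf{(3)} The substitution

Put $s_i=g_i-f$. Each $t$ has at most one $\chi_i(t)\ne0$ and lies in at most one $I_{ij}$. Hence at most three of the $s_i(t)$ are nonzero. Also $\|s_i\|_\infty\le4n\|f\|_\infty+12\sqrt2\,n\le21n\|f\|_\infty$. Define
\[
h_S=f+\sum_{i\in S}s_i=(1-|S|)f+\sum_{i\in S}g_i .
\]
The first expression gives $\|h_S\|_\infty\le64n\|f\|_\infty$, and the second gives $h_S\ne0$. Note that $h_\emptyset=f$ and $h_{\{i\}}=g_i$. For fixed times, $(h_S(t_1),\ldots,h_S(t_M))$ depends on the membership in $S$ of at most $3M$ indices. Lemma \ref{markov} with $r=3M$, applied to any function of this vector, gives (\ref{subst}).
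\end{proof}

\begin{lemma}\label{blocks}
Let $\lambda_k>0$, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, and declare finitely many indices used. For every $n\ge2$ and $v>0$ there are finitely many disjoint $n$-element sets $J_r$ of unused indices, and numbers $v_r>0$ with sum $v$, such that $4v_r\le\lambda_k\le16v_r$ for $k\in J_r$.
\end{lemma}

\begin{proof}
Consider the classes $\{k:2^{-j}\le\lambda_k<2^{1-j}\}$ with $2^{-j}\le4v$. Each is finite, and together they omit finitely many indices. Cut the unused part of each class into blocks of size $n$, leaving fewer than $n$ indices, and give each block the value $2^{-j}$. The leftover $\lambda_k$ are summable, so the values of the blocks have infinite sum. Select blocks until their total value $z$ first reaches $4v$. Then $z\le8v$. For a selected block of value $2^{-j}$, take $v_r=2^{-j}v/z$.
\end{proof}

\begin{lemma}\label{series}
Under the hypotheses of Theorem \ref{main}, there are weights $a_k,a_k'>0$ and smooth functions $f_k,f_k'$, all mutually orthogonal, such that
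\begin{equation}\label{levy}
\sum_ka_k\delta_{f_k}\equiv_M\sum_ka_k'\delta_{f_k'},\qquad a_k\|f_k\|^2=a_k'\|f_k'\|^2=\lambda_k .
\end{equation}
Moreover, $f_1=2\lambda_1^{1/2}\phi_1$, $a_1=1/4$, $a_k\le1/99$ for $k\ge2$, and $\sum_ka_k\le0.52$. For every $0<p<1$, $\sum_ka_k\|f_k\|_\infty^p<\infty$. The same statements hold with primes.
\end{lemma}

\begin{proof}
We fill the indices of both sequences in rounds $j=0,1,\ldots$. Before round $j$, finitely many indices have been filled, giving partial sums $\nu_j,\nu_j'$ of the two measures in (\ref{levy}). We also keep a finite nonempty list $\sigma_j$ of terms $a\delta_f$, with $a\ne0$ and $f\ne0$ smooth, whose sum satisfies
\begin{equation}\label{invariant}
\nu_j-\nu_j'\equiv_M\sigma_j .
\end{equation}
For $0\le p<1$, put $|\sigma_j|_p=\sum|a|(1+\|f\|_\infty)^p$, summed over the list. Initially we fill index $1$ on each side as stated in the lemma, and take $\sigma_0=\frac14\delta_{f_1}-\frac14\delta_{f_1'}$. Let $B=18M^2$. Round $j$ uses $n=n_j=200B+j$ and has two steps.

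\medskip\noindent\textbf{(1)} Substitution

Treat the terms $a\delta_f$ of $\sigma_j$ in turn. Work on the primed side if $a>0$ and on the unprimed side if $a<0$. Apply Lemma \ref{blocks} on that side with $v=|a|\|f\|^2$, and split $a$ into the pieces $b_r=av_r/v$.

For each $r$ in turn, apply Lemma \ref{split}. Take $\mathcal E$ to be the span of all functions assigned so far on either side, and take the $w_i$ to be the numbers $n\lambda_k/v_r$, $k\in J_r$. Assign each $g_i$ to its index $k$, with weight $|b_r|/n$. Its weight times its squared norm is $|b_r|\|f\|^2\lambda_k/v_r=\lambda_k$.

For either sign of $a$, this changes the left side of (\ref{invariant}) by $-(b_r/n)\sum_i\delta_{g_i}$. By (\ref{subst}), the relation is preserved if we replace $b_r\delta_f$ by the nonzero terms $-(b_r/n)c_S\delta_{h_S}$. Once all terms of $\sigma_j$ have been treated, we have a nonempty list $\sigma^*$ with
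\[
|\sigma^*|_p\le Bn^{-1}(64n)^p|\sigma_j|_p .
\]

\noindent\textbf{(2)} Skipped indices

On each side, take the smallest unfilled index $k$ and a smooth unit vector $e$ orthogonal to all functions assigned so far. Assign to $k$ a weight $a>0$ and the function $f=(\lambda_k/a)^{1/2}e$. Choose $a$ so small that $a(1+\|f\|_\infty)\le|\sigma^*|_0/2$. Append $a\delta_f$ to the list for the unprimed side, and $-a\delta_f$ for the primed side. The new list $\sigma_{j+1}$ satisfies (\ref{invariant}) at stage $j+1$, and
\begin{equation}\label{contract}
|\sigma_{j+1}|_p\le2B\,64^p\,n_j^{p-1}\,|\sigma_j|_p .
\end{equation}

\noindent\textbf{(3)} Passage to the limit

Step (2) ensures that every index is eventually filled. The contribution of round $j$ to $\sum_ka_k(1+\|f_k\|_\infty)^p$, or to its primed version, is at most $(64n_j)^p|\sigma_j|_p+|\sigma_{j+1}|_p$. For $p<1$ these bounds are summable, by (\ref{contract}) and the ratio test.

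For $p=0$, (\ref{contract}) gives $|\sigma_j|_0\le\frac12\,100^{-j}$. Passing to the limit in total variation in (\ref{invariant}) proves (\ref{levy}). Step (1) of round $0$ adds weight $1/4$ to each side, in pieces no larger than $1/(4n_0)$. All later weights total at most $2\sum_{j\ge1}|\sigma_j|_0\le1/99$. This proves the bounds on the weights.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $P_k^+,P_k^-$ be independent Poisson variables with mean $a_k/2$. Define
\[
X=\sum_k(P_k^+-P_k^-)f_k ,
\]
and define $X'$ in the same way from $a_k',f_k'$. Since $\sum_ka_k<\infty$, almost surely only finitely many terms are nonzero, so the paths are smooth. With $\phi_k=f_k/\|f_k\|$, the scores $\xi_k=\|f_k\|(P_k^+-P_k^-)$ are independent and symmetric. They have all moments, and their variances are $a_k\|f_k\|^2=\lambda_k$. For $0<p<1$, we have $|P_k^+-P_k^-|^p\le P_k^++P_k^-$, so $E\|X\|_\infty^p\le\sum_ka_k\|f_k\|_\infty^p<\infty$. This proves (ii) and (iii).

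Part (i) follows from (\ref{levy}), since
\[
E\exp\Big\{\mathrm i\sum_{j=1}^Mu_jX(t_j)\Big\}=\exp\Big[\sum_ka_k\Big\{\cos\Big(\sum_{j=1}^Mu_jf_k(t_j)\Big)-1\Big\}\Big].
\]

The difference $D$ has the same form as $X$, with the Poisson means doubled. Hence $\lambda_k^*\le P(\eta_k\ne0)\le2a_k\le2/99$ for $k\ge2$. If the counts of $D$ total one and the nonzero count has index $1$, then $U(D)=\pm\phi_1$. Therefore $\lambda_1^*\ge2a_1\exp(-2\sum_ka_k)\ge e^{-1.04}/2>1/6$. The same bounds hold for $X'$. As $1/6-2/99>1/7$, (iv) follows.
\end{proof}

\subsection{Proofs of Theorem \ref{positive} and Theorem \ref{stablethm}}

\begin{proof}[Proof of Theorem \ref{positive}]
We have $D\equiv_2D'$, and both norms have finite means. Let $\Gamma=\sum_k2\lambda_k\phi_k\otimes\phi_k$, and define $\Gamma'$ likewise. These are compact self-adjoint operators. For $g,h\in L^2$, the series for $\ip Dh$ and $\ip Dg$ converge in mean square, so $E\{\ip Dh\ip Dg\}=\ip{\Gamma h}{g}$. Put
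\[
\mathcal H=\Big\{h\in L^2:\ \sum_k|\ip h{\phi_k}|+\sum_k|\ip h{\phi_k'}|<\infty\Big\}.
\]

\noindent\textbf{(1)} The operators agree on $\mathcal H$

Let $\psi_R(x)=R\tanh(x/R)$, applied pointwise to curves. Then $|\psi_R(x)|\le\min(|x|,R)$, and $\psi_R(x)\to x$ as $R\to\infty$. By Fubini's theorem, $E\{\ip{\psi_Q(D)}h\ip{\psi_R(D)}g\}$ depends only on bivariate marginals. Let $Q\to\infty$, with dominating variable $R\|D\|\|h\|\|g\|$. This gives
\begin{equation}\label{first}
E\{\ip Dh\ip{\psi_R(D)}g\}=E\{\ip{D'}h\ip{\psi_R(D')}g\},\qquad g,h\in L^2 .
\end{equation}
By independence,
\[
E\{|\eta_k|\|D\|\}\le E\eta_k^2+E|\eta_k|\,E\|D-\eta_k\phi_k\|\le2\lambda_1+(2\lambda_1)^{1/2}E\|D\| .
\]
Thus $E\{|\ip Dh|\|D\|\}<\infty$ for $h\in\mathcal H$, and likewise for $D'$. For such $h$ we may let $R\to\infty$ in (\ref{first}), which gives $\Gamma h=\Gamma'h$.

The function $\Gamma h$ has summable coefficients along the $\phi_k$, and $\Gamma'h$ has summable coefficients along the $\phi_k'$. Their common value therefore belongs to $\mathcal H$. By induction, $\Gamma^jh=(\Gamma')^jh$ for all $j$. Polynomial approximation now gives
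\begin{equation}\label{calculus}
F(\Gamma)h=F(\Gamma')h\qquad\text{for all $h\in\mathcal H$ and all continuous $F$.}
\end{equation}

\noindent\textbf{(2)} No $\phi_k$ is orthogonal to $\mathcal H$

We first show that
\begin{equation}\label{summable}
\sum_lE\min(\eta_l^2,|\eta_l|)<\infty .
\end{equation}
The independent nonnegative variables $\eta_l^2$ have an almost surely finite sum. By the three-series theorem, $\sum_lE\min(\eta_l^2,1)<\infty$. Choose $l_0$ with $\sum_{l\ge l_0}P(|\eta_l|>1)\le1/2$. Consider the disjoint events on which $l$ is the only index $\ge l_0$ with $|\eta_l|>1$. Independence gives $E\|D\|\ge\frac12\sum_{l\ge l_0}E[|\eta_l|1\{|\eta_l|>1\}]$. This proves (\ref{summable}), and the same holds for the $\eta_l'$.

Fix $k$. By (\ref{first}) with $R=1$ and $g=\phi_k$, we can define an element of $L^2$ by
\[
h_k=E\{D\,\ip{\psi_1(D)}{\phi_k}\}=E\{D'\,\ip{\psi_1(D')}{\phi_k}\}.
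\]
Reversing the sign of $\eta_l$ gives
\begin{equation}\label{flip}
\ip{h_k}{\phi_l}=\tfrac12E\big\{\eta_l\,\ip{\psi_1(D)-\psi_1(D-2\eta_l\phi_l)}{\phi_k}\big\}.
\end{equation}
Since $\psi_1$ is $1$-Lipschitz and bounded by one, $|\ip{h_k}{\phi_l}|\le E\min(\eta_l^2,|\eta_l|)$. The second expression for $h_k$ gives the same bound with $\phi_l'$ and $\eta_l'$. Hence $h_k\in\mathcal H$. For $l=k$, the integrand in (\ref{flip}) is nonnegative. It is positive wherever $\eta_k\phi_k(t)\ne0$, because $\psi_1$ is strictly increasing. So $\ip{h_k}{\phi_k}>0$.

\medskip\noindent\textbf{(3)} Conclusion

Both variance sequences tend to zero, so $2\lambda_k$ is isolated in the union of the two spectra. Choose a continuous $F$ that equals one at $2\lambda_k$ and vanishes on the rest of this union. By (\ref{calculus}),
\[
0\ne\ip{h_k}{\phi_k}\phi_k=F(\Gamma')h_k .
\]
Thus $\phi_k$ is an eigenfunction of $\Gamma'$ with eigenvalue $2\lambda_k$. The roles of $X$ and $X'$ can be exchanged, and all nonzero eigenvalues are simple. The theorem follows.
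\end{proof}

\begin{proof}[Proof of Theorem \ref{stablethm}]
We use the standard tail estimate $P(|Z_1|>x)\asymp x^{-\alpha}$ as $x\to\infty$, valid for $\alpha<2$.

Let $\alpha<1$. Apply Lemma \ref{series} with $\lambda_k=1/k$, and put $X=\sum_kZ_ka_k^{1/\alpha}f_k$, with $X'$ defined likewise. The tail estimate gives $E\min(1,x|Z_1|)\le C_\alpha x^\alpha$ for $x>0$. Since $\sum_ka_k\|f_k\|_\infty^\alpha<\infty$, the series converges uniformly almost surely. The joint characteristic function at $M$ times is $\exp\{-\sum_ka_k|\sum_ju_jf_k(t_j)|^\alpha\}$. So (\ref{levy}) gives $X\equiv_MX'$.

Now let $\alpha\ge1$, and suppose that $X\equiv_2X'$ satisfy Assumption \ref{stable}. Convergence at each $t$ implies $\sum_k|f_k(t)|^\alpha<\infty$. Convergence in $L^2$ implies $\sum_kE\min(1,Z_k^2\|f_k\|^2)<\infty$, and hence $\sum_k\|f_k\|^\alpha<\infty$. The same holds with primes. Equality of characteristic functions gives
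\[
\sum_k|f_k(s)+uf_k(t)|^\alpha=\sum_k|f_k'(s)+uf_k'(t)|^\alpha .
\]
Take symmetric difference quotients at $u=0$. For $|u|\le1$ their terms are dominated by $\alpha(|f_k(s)|+|f_k(t)|)^\alpha$ and its primed version. In the limit,
\[
\sum_kw_kf_k(t)=\sum_kw_k'f_k'(t)\quad\text{for all }t,\qquad w_k=|f_k(s)|^{\alpha-1}\operatorname{sgn}f_k(s),
\]
where $w_k=0$ if $f_k(s)=0$, and $w_k'$ is defined likewise. Both series converge in $L^2$, since $|w_k|\|f_k\|\le|f_k(s)|^\alpha+\|f_k\|^\alpha$. Choose $s$ with $f_1(s)\ne0$. The common sum is then a nonzero element of both closed spans, so these spans are not orthogonal.
\end{proof}

\subsection{Proof of Theorem \ref{rate}}

\begin{proof}[Proof of Theorem \ref{rate}]
Throughout, $\ell=M^{-4/3}<1/2$, and $C$ is an absolute constant that may change from line to line.

\medskip\noindent\textbf{(1)} A surrogate determined by $M$-dimensional marginals

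Let $r=\lfloor(M+2)/4\rfloor$, so that $r\ge M/5$. The identity $q_0(\sin^2\theta)=(\sin r\theta/\sin\theta)^8$ defines a polynomial of degree $4(r-1)\le M-2$. On $[0,1]$ it satisfies $0\le q_0(x)\le\min(r^8,x^{-4})$, and on $[0,r^{-2}]$ it is at least $(2r/\pi)^8$. Hence $\int_0^1q_0\ge(2/\pi)^8r^6$ and $\int_0^1x^2q_0(x)\,dx\le4r^2/3$. So $q=q_0/\int_0^1q_0$ is a probability density with
\begin{equation}\label{jackson}
\int_0^1x^2q(x)\,dx\le CM^{-4}.
\end{equation}

For a continuous function $f$ and $u>0$, define
\begin{gather*}
f_u=f\,1\{uf^2\le1\},\qquad x_f(u)=\int_{\mathcal T}\min\{uf(t)^2,1\}\,dt=\int_0^u\|f_v\|^2\,dv,\\
T(f)=\int_0^\infty f_u\otimes f_u\;q\{x_f(u)\}\,du .
\end{gather*}
The operator $T(f)$ is positive semidefinite. The substitution $x=x_f(u)$ shows that its trace is $\int_0^{x_f(\infty)}q\le1$. For fixed $u$, expand $q$ in $E[D_u(s)D_u(t)q\{x_D(u)\}]$. Each resulting term is an integral of expectations of bounded functions of at most $M$ values of $D$. Since $D\equiv_MD'$, it follows that $ET(D)=ET(D')$.

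\medskip\noindent\textbf{(2)} Upper bounds

For $f\ne0$, let $\kappa=\|U(f)\|_\infty^2\ge1$ and $z=\int_{1/\kappa}^1q$. If $u\le\|f\|_\infty^{-2}$, then $f_u=f$ and $x_f(u)=u\|f\|^2$. This range of $u$ contributes exactly $(1-z)U(f)\otimes U(f)$ to $T(f)$. The rest is positive semidefinite with trace at most $z$. Since $z\le\kappa^2\int_0^1x^2q(x)\,dx$, (\ref{jackson}) gives the trace norm bound
\begin{equation}\label{bias}
\|T(f)-U(f)\otimes U(f)\|_{\mathrm{tr}}\le2z\le CM^{-4}\|U(f)\|_\infty^4 .
\end{equation}
The outer inequality is trivial for $f=0$.

Write $U=U(D)$. As $\|U\|\le1$, we have $\|U\|_\infty^2\le1+2\|\dot U\|$. By Fatou's lemma,
\[
E\dot U(t)^2\le\liminf_{h\to0}h^{-2}\{K(t+h,t+h)-2K(t,t+h)+K(t,t)\}\le L .
\]
Thus $E\|U\|_\infty^4\le2+8L\le10L$. Applying (\ref{bias}) to $D$ and $D'$ gives $\|K-K'\|_{\mathrm{tr}}\le CLM^{-4}$, which implies the $L^2$ bound. The eigenfunction bound follows from \citet[Lemma 4.3]{bosq2000linear}: up to sign, $\|\varphi-\varphi'\|$ is at most $2\sqrt2$ times the operator norm of $K-K'$, divided by the leading eigengap.

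For the uniform bound, put $\Delta=K-K'$. For each $s$, choose an interval of length $\ell$ in $\mathcal T$ that contains $s$. Let $w_s$ be affine on this interval and zero elsewhere, with $\ip{w_s}{g}=g(s)$ for every affine $g$. Expansion in the first two Legendre polynomials gives $\|w_s\|^2\le4/\ell$, and hence $\int|w_s|\le2$. Taylor's formula yields
\[
|\Delta(s,t)|\le|\ip{w_s}{\Delta w_t}|+CL\ell^2\le CL(M^{-4}\ell^{-1}+\ell^2)\le CLM^{-8/3}.
\]
This proves (i).

\medskip\noindent\textbf{(3)} The extremal pair

Apply Lemma \ref{markov} with $r=M$ and $n=d=9M^2$. Write the signed measure $(c_S)$ as the difference $c^+-c^-$ of its positive and negative parts. They have the same mass, say $\gamma d$, where $\gamma\le1/9$. The probability measures
\[
\pi=\frac{\delta_\emptyset+c^+/d}{1+\gamma},\qquad \pi'=\frac{d^{-1}\sum_{i=1}^d\delta_{\{i\}}+c^-/d}{1+\gamma}
\]
are invariant under permutations. By (\ref{dual}), they give $S\cap J$ the same law whenever $|J|\le M$. Moreover, $\pi(\emptyset)\ge0.9$ and $\pi'(\emptyset)\le0.1$.

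Fix a nonzero $b\in C_c^\infty(0,1)$ with $\int b=0$. Let $e_1=1$. Let $e_2$ be $b$ rescaled to $[0,\ell]$, and let $b_1,\ldots,b_d$ be $b$ rescaled to the $d$ equal subintervals of $[1/2,1]$, all with unit norm. These $d+2$ functions are orthonormal. For $\varrho\le1/20$ and $R>0$, set
\[
X=We_1+V\Big\{R\zeta_0\frac{e_1+e_2}{\sqrt2}+R^2\sum_{j\in S}\zeta_jb_j\Big\}.
\]
Here $W$ is uniform on $[-1,1]$, $V$ is Bernoulli with mean $\varrho$, the $\zeta_j$ are symmetric signs, and $S\sim\pi$, all independently. Define $X'$ with $S\sim\pi'$. Any $M$ times involve at most $M$ of the $b_j$, so $X\equiv_MX'$.

By sign and permutation symmetry,
\[
K=\sum_{i,j=1}^2K_{ij}\,e_i\otimes e_j+K_b\sum_{j=1}^db_j\otimes b_j .
\]
We have $U(D)=\pm e_1$ when $V=\wt V=0$. So $K_{11}\ge(1-\varrho)^2>0.9$, while $|K_{12}|$, $K_{22}$ and $dK_b$ are at most $2\varrho$. The leading eigengap is therefore at least $0.8$. The second-order partial derivatives of $K$ are bounded by $C\varrho(\ell^{-3}+d^2)\le C_0\varrho M^4$, with $C_0$ absolute. The same holds for $K'$. Taking $\varrho=\min(1/20,1/C_0)LM^{-4}$ gives Assumption \ref{smooth} for every $R$.

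\medskip\noindent\textbf{(4)} Lower bounds

Suppose that exactly one of $V,\wt V$ equals one, and let $R\to\infty$. If the corresponding set $S$ is empty, $U(D)$ tends to $\pm(e_1+e_2)/\sqrt2$. Otherwise it tends to an element of the span of the $b_j$. This event therefore contributes $\varrho(1-\varrho)\pi(\emptyset)+o(1)$ to each of $K_{12}$ and $K_{22}$. The event $V=\wt V=1$ contributes at most $\varrho^2$ in absolute value. The same calculation applies to $K'$ with $\pi'$. For large $R$,
\[
K_{12},K_{22}\ge0.8\varrho,\qquad |K_{12}'|,K_{22}'\le0.2\varrho .
\]
It follows that $\|K-K'\|_{L^2(\mathcal T^2)}\ge0.6\varrho$. Since $(\int|e_2|)^2\le\ell$, we also have $\|K-K'\|_\infty\ge0.6\varrho/\ell$, which has order $LM^{-8/3}$.

The leading eigenfunction $\varphi$ lies in the span of $e_1,e_2$. It satisfies $K_{12}=\theta\ip{\varphi}{e_1}\ip{\varphi}{e_2}$, where $\theta\in[0.8,1]$ is the difference between the eigenvalues of the $2\times2$ block. Hence $\ip{\varphi}{e_1}\ip{\varphi}{e_2}\ge0.8\varrho$, whereas the same product for $\varphi'$ is at most $0.25\varrho$. This product is an even $1$-Lipschitz function on the unit ball. So $\min_\pm\|\varphi\pm\varphi'\|\ge\varrho/2$.

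Finally, multiply both processes by the same small constant, so that their paths and first derivatives are bounded by one. This preserves $K$, $K'$ and $M$-equivalence, and proves (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Beals et~al.(2001)]{beals2001quantum}
R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca and R.~de~Wolf. Quantum lower bounds by polynomials. \emph{Journal of the ACM}, 48:778--797, 2001.

\bibitem[Boente and Salibi\'an-Barrera(2021)]{boente2021robust}
G.~Boente and M.~Salibi\'an-Barrera. Robust functional principal components for sparse longitudinal data. \emph{Metron}, 79, 2021. arXiv:2012.01540.

\bibitem[Bogdanov et~al.(2016)]{bogdanov2016bounded}
A.~Bogdanov, Y.~Ishai, E.~Viola and C.~Williamson. Bounded indistinguishability and the complexity of recovering secrets. In \emph{Advances in Cryptology, CRYPTO 2016}. Springer, 2016.

\bibitem[Bosq(2000)]{bosq2000linear}
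D.~Bosq. \emph{Linear Processes in Function Spaces}. Springer, 2000.

\bibitem[Descary and Panaretos(2019)]{descary2019recovering}
M.-H.~Descary and V.~M.~Panaretos. Recovering covariance from functional fragments. \emph{Biometrika}, 106:145--160, 2019.

\bibitem[F\"ollmer et~al.(2000)]{follmer2000weak}
H.~F\"ollmer, C.-T.~Wu and M.~Yor. On weak Brownian motions of arbitrary order. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 36:447--487, 2000.

\bibitem[Gervini(2008)]{gervini2008robust}
D.~Gervini. Robust functional estimation using the median and spherical principal components. \emph{Biometrika}, 95:587--600, 2008.

\bibitem[Hall et~al.(2006)]{hall2006properties}
P.~Hall, H.-G.~M\"uller and J.-L.~Wang. Properties of principal component methods for functional and longitudinal data analysis. \emph{The Annals of Statistics}, 34:1493--1517, 2006.

\bibitem[Li and Hsing(2010)]{li2010uniform}
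Y.~Li and T.~Hsing. Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. \emph{The Annals of Statistics}, 38:3321--3351, 2010.

\bibitem[Nisan and Szegedy(1994)]{nisan1994degree}
N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4:301--313, 1994.

\bibitem[Shao and Yao(2023)]{shao2023robust}
L.~Shao and F.~Yao. Robust functional data analysis for discretely observed data. arXiv:2305.16236, 2023.

\bibitem[Wang et~al.(2023)]{wang2023robust}
G.~Wang, S.~Liu, F.~Han and C.-Z.~Di. Robust functional principal component analysis via a functional pairwise spatial sign operator. \emph{Biometrics}, 79, 2023.

\bibitem[Yan and Yao(2026)]{yan2026functional}
S.~Yan and F.~Yao. Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228, 2026.

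\bibitem[Yao et~al.(2005)]{yao2005functional}
F.~Yao, H.-G.~M\"uller and J.-L.~Wang. Functional data analysis for sparse longitudinal data. \emph{Journal of the American Statistical Association}, 100:577--590, 2005.

\bibitem[Zhang and Wang(2016)]{zhang2016from}
X.~Zhang and J.-L.~Wang. From sparse to dense functional data and beyond. \emph{The Annals of Statistics}, 44:2281--2321, 2016.

\bibitem[Zhong et~al.(2021)]{zhong2021robust}
R.~Zhong, S.~Liu, J.~Zhang and H.~Li. Robust functional principal component analysis for non-Gaussian longitudinal data. arXiv:2102.00911, 2021.

\end{thebibliography}

\end{document}
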